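\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,bm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\N{\mathbb{N}}
\def\T{\mathcal{T}}
\def\Ex{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Exact conditions for infinitesimal equi- and over-dispersion of Markov counting systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bret\'o and Ionides proved that simple Markov counting processes are infinitesimally equi-dispersed and compound ones over-dispersed, assuming moment bounds on the largest rate and the largest jump in a time window. We replace these bounds by a necessary and sufficient condition. In every time homogeneous, stable and conservative Markov counting system, an infinitesimal moment equals the corresponding moment of the transition rates if the increment has that moment over some window, and is infinite otherwise. We then decide from the rates which case occurs. For a univariate process with independent, identically distributed jump sizes and a non-decreasing superlinear rate $g$, the infinitesimal moment of order $r>1$ is finite if and only if $E[\Phi_h(S_j)^r]$ grows at most exponentially in $j$ for some $h>0$. Here $\Phi$ is the flow of $y'=g(y)$ and $S_j$ is a sum of $j$ jump sizes. A simple process with positive superlinear rates $\lambda(i)$ is equi-dispersed if and only if $\liminf_m\sum_{\log m\le i\le m}1/\lambda(i)>0$. For locally integrable time-dependent rates, the alternative between the formula and infinity holds at almost every time, but can fail at a given time.
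\end{abstract}

\begin{keyword}
counting Markov process; infinitesimal dispersion; simultaneous events; pure birth process; nonlinear branching process; existence of moments
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Compartment models and queuing networks are assembled from processes that count transitions, such as infections, births or arrivals. These are usually taken to be Markov counting processes (MCPs), specified by their transition rates. An MCP is \emph{simple} when its events occur one at a time and \emph{compound} when several can occur together. Its variability over short intervals is measured by the \emph{infinitesimal dispersion index}, the ratio of the infinitesimal variance to the infinitesimal mean.

Bret\'o and Ionides \cite{BI} introduced this index and showed that the two infinitesimal moments are the first two moments of the transition rates. It follows that the index equals one for simple processes and exceeds one for compound processes. Their theorem assumes that the product of the largest rate and the largest jump in a short window has finite moments. Bret\'o \cite{B12,B13} developed the multivariate theory further, and obtained the infinitesimal covariances of systems in which transitions of different types occur together. These results again rest on sufficient conditions involving the largest rate and the largest jump. Ning and Ionides \cite{NI} constructed over-dispersed systems with time-dependent rates on directed graphs. Similar small-time limits have been studied for L\'evy processes \cite{FL} and Feller processes \cite{KS}.

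The existence of moments at a fixed time has its own literature. When the rate is linear in the count, the process is a branching process, and it has a moment of order $r\ge1$ exactly when its jump size does \cite[p.~111]{AN}; see \cite{JL} for continuous states. Rathinam \cite{Ra} gave separate sufficient and necessary conditions for systems with finitely many possible jumps. For nonlinear branching processes, whose jump chain is a random walk and whose rate is a general function of the state, criteria are available for explosion \cite{Pa,LZ}. Closest to our treatment of simple processes is the work of Galganov and Ilienko \cite{GI}. In studying Crump--Mode--Jagers processes, they gave an explicit sufficient condition for a pure birth process to have finite mean near time zero.

Our first goal is to find the exact range of validity of the theorem of \cite{BI}. For time homogeneous, stable and conservative systems, we show that an infinitesimal moment is given by the expected formula as soon as the increment has that moment over one window, and that it is infinite otherwise. This holds for all orders and for mixed moments, and transitions of different types may occur together. The proof is a short argument from Feller's backward integral equation \cite{Fe40}. The gain is visible already for a linear rate with random jump size $\xi$. The variance condition in the preprint version of \cite{BI} then forces $E[\xi^4]<\infty$, and a condition of the form used in \cite{B13} forces $E[\xi^3]<\infty$, whereas the exact requirement is $E[\xi^2]<\infty$.

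Our second goal, which takes most of the work, is to express the exact condition through the rates. The principal result, Theorem~\ref{thm:compound}, treats univariate processes with an arbitrary fixed jump distribution and an arbitrary non-decreasing superlinear rate. It characterizes the finiteness of each infinitesimal moment of order $r>1$, and so in particular that of the dispersion index. No regular variation is assumed, and we know of no earlier necessary and sufficient moment criterion for these processes. For simple processes with positive superlinear rates, monotone or not, the condition is that the sums of the reciprocal rates between $\log m$ and $m$ stay away from zero. Sufficiency here is a result of the same kind as that of \cite{GI}, and our contribution is the converse.

Section~\ref{sec:simple} states the exact condition for univariate processes and evaluates it in the simple case. Section~\ref{sec:compound} treats compound processes. Section~\ref{sec:systems} proves the general theorem for multivariate systems, transfers the criterion of Section~\ref{sec:compound} to them, and considers time-dependent rates. Section~\ref{sec:disc} discusses the scope of the results. Examples and one standard lemma are verified in the appendices.

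\section{Dispersion of Markov counting processes}\label{sec:simple}

Let $\{N(t)\}$ be a time homogeneous MCP on $\N=\{0,1,\dots\}$ that moves from $n$ to $n+k$ at rate $q(n,k)$, for $k\ge1$. All our processes are stable and conservative, so the holding time in $n$ is exponential with rate $\lambda(n)=\sum_kq(n,k)<\infty$. We write $\tau_j$ for the $j$th jump time and put $N(t)=\infty$ once the process has exploded. A subscript $n$ on a probability, expectation or variance means that $N(0)=n$. With $\Delta N(h)=N(h)-N(0)$, the infinitesimal mean, variance and dispersion index are
\[
\mu_{dN}(n)=\lim_{h\downarrow0}\frac{E_n[\Delta N(h)]}{h},\qquad
\sigma^2_{dN}(n)=\lim_{h\downarrow0}\frac{V_n[\Delta N(h)]}{h},\qquad
D_{dN}(n)=\frac{\sigma^2_{dN}(n)}{\mu_{dN}(n)}.
\]
The index is defined only when $0<\mu_{dN}(n)<\infty$. The process is \emph{equi-dispersed} at $n$ if $D_{dN}(n)=1$ and \emph{over-dispersed} at $n$ if $D_{dN}(n)>1$.

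Let $\bar\Lambda$ be the supremum of $\lambda(N(s))$, and $\bar Z$ that of the jump sizes, over $[0,\bar h]$. Properties P1, P2, P3 and P4 of \cite{BI} require $\bar\Lambda$, $\bar\Lambda^2$, $\bar Z\bar\Lambda$ and $\bar Z^2\bar\Lambda^2$, respectively, to be integrable for some $\bar h>0$. The first two are used for simple processes and the last two in general. The condition in \cite{B13} has the form $E[\bar Z^2\bar\Lambda]<\infty$. For $r>0$ and a given initial state $n$, we use instead the following property.
\begin{itemize}
\item[\bf M$_r$.] There is some $\bar h>0$ such that $E_n[\Delta N(\bar h)^r]<\infty$.
\end{itemize}

\begin{theorem}[exact condition for univariate infinitesimal dispersion]\label{thm:univ}
Let $\{N(t)\}$ be a time homogeneous, stable and conservative MCP, and fix $n$ and $r>0$. If M$_r$ holds, then
\[
\lim_{h\downarrow0}h^{-1}E_n[\Delta N(h)^r]=\sum_kk^rq(n,k)<\infty .
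\]
Otherwise the limit is $+\infty$. When $\lambda(n)>0$, the index $D_{dN}(n)$ is defined and finite if and only if M$_2$ holds. It then equals one if $q(n,k)=0$ for all $k\ge2$, and exceeds one if not.
\end{theorem}

\begin{proof}
This is the case of a single transition type in Theorem~\ref{thm:system} and Corollary~\ref{cor:disp}, whose proofs do not use the results of this section or the next.
\end{proof}

For a simple process, equi-dispersion is therefore the same as M$_2$. To express this through the rates, define
\begin{equation}\label{eq:B}
B_h(\lambda_1,\dots,\lambda_j)=\inf_{\theta>0}\;e^{\theta h}\prod_{i=1}^j\frac{\lambda_i}{\lambda_i+\theta}.
\end{equation}
Below, $\Ex_0,\Ex_1,\dots$ are independent standard exponential variables. We will use the familiar identity for the linear birth process,
\begin{equation}\label{eq:yule}
P\Big(\sum_{i=1}^j\frac{\Ex_i}{ai}\le t\Big)=(1-e^{-at})^j,\qquad a,t>0.
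\end{equation}

\begin{theorem}[rate criteria for simple processes]\label{thm:simple}
Let $\{N(t)\}$ be a simple, time homogeneous MCP with $0<\lambda(i)<\infty$ for all $i\ge n$, started at $n$.
\begin{itemize}
\item[(a)] For $r>0$, M$_r$ holds if and only if, for some $h>0$,
\[
\sum_{j\ge1}j^{r-1}B_h\big(\lambda(n),\dots,\lambda(n+j-1)\big)<\infty .
\]
\item[(b)] Suppose that $\lambda(i)/i\to\infty$, and let
\[
\gamma=\liminf_{m\to\infty}\sum_{\log m\le i\le m}\frac1{\lambda(i)}.
\]
If $\gamma>0$, then M$_r$ holds for every $r>0$ and the process is equi-dispersed at $n$. If $\gamma=0$, then M$_r$ fails for every $r>0$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We have $E_n[\Delta N(h)^r]=\sum_{j\ge1}\big(j^r-(j-1)^r\big)P_n(\tau_j\le h)$, and $j^r-(j-1)^r$ lies between two positive multiples of $j^{r-1}$. Now apply Lemma~\ref{lem:tilt}.

(b) Put $T(k,m)=\sum_{i=k}^m\Ex_i/\lambda(i)$, so that $P_n(N(h)>m)=P(T(n,m)\le h)$.

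Suppose that $0<c<\gamma$. For large $m$ we have $\log m\ge n$, the sum defining $\gamma$ exceeds $c$, and $\lambda(i)\ge\log m$ for all $i\ge\log m$. Let $A>0$ and $\theta=A\log m$. By concavity, $\log(1+Av)\ge v\log(1+A)$ for $0\le v\le1$. We use this with $v=(\log m)/\lambda(i)$ in the exponential Markov inequality, and obtain
\[
P_n\big(N(1/A)>m\big)\le e^{\theta/A}\prod_{\log m\le i\le m}\Big(1+\frac{\theta}{\lambda(i)}\Big)^{-1}\le m^{1-c\log(1+A)}.
\]
Choosing $A$ with $c\log(1+A)>r+1$ gives M$_r$.

Suppose that $\gamma=0$, and fix $r,h>0$. Choose $a$ with $1-e^{-ah/4}\ge e^{-r/2}$, and then $i_0>n$ with $\lambda(i)\ge ai$ for $i\ge i_0$. Let $k=\lceil\log m\rceil$. For infinitely many $m$ we have $k>i_0$ and $E[T(k,m)]\le h/4$, and hence $P(T(k,m)\le h/2)\ge1/2$. By \eqref{eq:yule},
\[
P\big(T(i_0,k-1)\le h/4\big)\ge(1-e^{-ah/4})^{k-1}\ge m^{-r/2}.
\]
The probability $c_0=P(T(n,i_0-1)\le h/4)$ is positive and does not depend on $m$. The three sums are independent, so
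\[
E_n[\Delta N(h)^r]\ge\tfrac12c_0\,(m-n)^r\,m^{-r/2}
\]
for infinitely many $m$. The expectation is therefore infinite.
\end{proof}

Part (b) locates the growth rate at which equi-dispersion is lost. Define
\[
g_*(y)=y\quad(1\le y<e),\qquad g_*(y)=y\,g_*(\log y)\quad(y\ge e).
\]
Thus $g_*(y)$ is the product of $y$ and all its iterated logarithms that are at least one. This function is continuous and increasing, and $g_*(y)/y\to\infty$.

\begin{corollary}[critical growth of the rate]\label{cor:critical}
Consider a simple, time homogeneous MCP with positive finite rates. If $\lambda(i)=O(g_*(i))$, it is equi-dispersed at every state. If $\lambda(i)/g_*(i)\to\infty$, its infinitesimal mean is infinite at every state. The second case includes processes that do not explode.
\end{corollary}

\begin{proof}
The integral $\int_y^{e^y}du/g_*(u)$ has derivative zero and equals one at $y=1$. Hence $\sum_{\log m\le i\le m}1/g_*(i)\to1$. Raising the rates shortens every $T(n,m)$, so in the first case we may assume that $\lambda(i)=Cg_*(i)$ for $i\ge1$, and then $\gamma=1/C$. In the second case $\gamma=0$.

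For the last claim, take $\lambda(i)=g_*(i)\sum_{k=1}^i1/g_*(k)$ for $i\ge1$. Since $\sum1/g_*(k)$ diverges, so does $\sum1/\lambda(i)$, by the Abel--Dini theorem. This is the criterion for non-explosion \cite[Section~XVII.4]{Fe68}.
\end{proof}

Without superlinearity, moments of different orders can behave differently. The next examples, verified in \ref{app:examples}, separate unit rates by blocks of fast ones. This pattern of rates is also used in \cite{GI}.

\begin{proposition}[oscillating rates]\label{pro:osc}
Let $0=n_1<n_2<\cdots$ be integers. Consider the simple MCP with $\lambda(n_j)=1$ for all $j$ and $\lambda(i)=e^{i^2}$ for all other $i$, started at $0$.
\begin{itemize}
\item[(a)] If $n_j=2j-2$, it is equi-dispersed at $0$, although P1 fails.
\item[(b)] If $n_j=j-2+\lceil(j!)^{2/3}\rceil$, then $\mu_{dN}(0)=1$ and $\sigma^2_{dN}(0)=\infty$.
\end{itemize}
\end{proposition}

\section{Compound univariate Markov counting processes}\label{sec:compound}

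We now let the jump sizes be independent copies $\xi_1,\xi_2,\dots$ of a positive integer-valued variable $\xi$, and write $S_j=\xi_1+\dots+\xi_j$. The transition rates are
\begin{equation}\label{eq:product}
q(i,k)=g(i)\,P(\xi=k),\qquad i,k\ge1,
\end{equation}
where $g:[1,\infty)\to(0,\infty)$ is continuous and non-decreasing. A large jump raises the rate, so its effect is amplified during the rest of the window. The amplification is described by the flow of $y'=g(y)$,
\[
\Phi_h(y)=\sup\Big\{z\ge y:\int_y^z\frac{du}{g(u)}\le h\Big\}\in[y,\infty].
\]
This is non-decreasing in both $h$ and $y$. If $\int_1^\infty du/g(u)=\infty$, then each $\Phi_h$ is finite, continuous and strictly increasing, and $\Phi_h\circ\Phi_{h'}=\Phi_{h+h'}$. Otherwise, for each $h>0$, we have $\Phi_h(y)=\infty$ for all large $y$. Consider the following property.
\begin{itemize}
\item[\bf C$_r$.] There are $h>0$ and $C<\infty$ such that $E[\Phi_h(S_j)^r]\le C^j$ for all $j\ge1$.
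\end{itemize}

\begin{theorem}[rate criterion for compound processes]\label{thm:compound}
Let $\{N(t)\}$ have the rates \eqref{eq:product}, where $g$ is positive, continuous and non-decreasing and $g(y)/y\to\infty$. Let $r>1$. For every initial state $n\ge1$, M$_r$ holds if and only if C$_r$ holds. In particular, $D_{dN}(n)$ is defined and finite if and only if C$_2$ holds, and it then equals $E[\xi^2]/E[\xi]$.
\end{theorem}

For $g(y)=y$, property C$_r$ reduces to $E[\xi^r]<\infty$, and the same equivalence is the classical result on branching processes \cite[p.~111]{AN}.

The proof uses the random time change representation \cite[Chapter~6]{EK} and the Pollaczek--Khinchine formula \cite[Section~IV.2]{AA}, which we recall. Let $\{Y(s)\}$ be a compound Poisson process with unit rate and jumps $\xi_i$, let $K>E[\xi]$, and put $W=\sup_{s\ge0}\{Y(s)-Ks\}$. Then $W$ is finite almost surely and, for measurable $\psi\ge0$,
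\begin{equation}\label{eq:PK}
E[\psi(W)]=\Big(1-\frac{E[\xi]}K\Big)\sum_{j\ge0}K^{-j}\int_{(0,\infty)^j}\psi(v_1+\dots+v_j)\prod_{i=1}^jP(\xi>v_i)\,dv,
\end{equation}
where the term $j=0$ is $\psi(0)$. Comparing $N$ with the flow started from $n+W$ yields only a moment of order $r-1$. We recover the missing order by treating large jumps separately, in the manner of Hoffmann-J{\o}rgensen's inequality \cite{HJ}.

\begin{proof}
\emph{Necessity.} Suppose that $E_n[N(\bar h)^r]<\infty$. Put
\[
a=\inf_{y\ge1}g(y)/y>0,\qquad p=1-e^{-a\bar h/2},\qquad h=\bar h/8,
\]
and condition on all the jump sizes. The state before the $i$th jump is at least $i$, so that jump occurs at rate at least $ai$. By \eqref{eq:yule}, the event $\{\tau_j\le\bar h/2\}$ has conditional probability at least $p^j$.

At time $\tau_j$ the process enters $y=n+S_j$. The total time it spends in $[y,\Phi_h(y)]$ is conditionally independent of $\tau_j$. Each state is visited at most once, so this time has conditional mean at most
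\[
\sum_{y\le i\le\Phi_h(y)}\frac1{g(i)}\le\frac1{g(j)}+h\le\frac{\bar h}4
\]
for all $j$ beyond some deterministic $j_0$. The time is thus at most $\bar h/2$ with conditional probability at least $1/2$. When both events occur, $N(\bar h)\ge\Phi_h(y)\ge\Phi_h(S_j)$. This is also true when $\Phi_h(y)=\infty$, since the process has then exploded. Therefore
\[
E[\Phi_h(S_j)^r]\le2p^{-j}E_n[N(\bar h)^r],\qquad j\ge j_0 .
\]
The left side is non-decreasing in $j$, so C$_r$ follows.

\emph{Sufficiency.} Suppose that $E[\Phi_{h_0}(S_j)^r]\le C^j$ for all $j$. Since $S_j\ge j$, the function $\Phi_{h_0}$ is finite everywhere, and so $\int_1^\infty du/g(u)=\infty$. Also $E[\xi]\le E[\xi^r]\le C$. Take $K=2C$, with $Y$ and $W$ as above.

\emph{Step 1: the tail of $W$.} Apply \eqref{eq:PK} to the non-decreasing function $\psi(w)=\Phi_{h_0}(\max\{w,1\})^{r-1}$. For $j\ge1$, Fubini's theorem and H\"older's inequality bound the $j$th integral by
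\[
E\big[\xi_1\cdots\xi_j\,\Phi_{h_0}(S_j)^{r-1}\big]\le E[\xi^r]^{j/r}\,E[\Phi_{h_0}(S_j)^r]^{(r-1)/r}\le C^j .
\]
Hence $C_1=E[\psi(W)]$ is finite, and
\begin{equation}\label{eq:tailW}
P(W>m)\le C_1\,\Phi_{h_0}(m)^{-(r-1)}\qquad\text{for all real }m\ge1 .
\end{equation}

\emph{Step 2: removing large jumps.} Let $Y_m$ be obtained from $Y$ by deleting the jumps larger than $m$, and put $W_m=\sup_s\{Y_m(s)-Ks\}\le W$. When $Y_m(s)-Ks$ first exceeds a level $v\ge0$, its value is at most $v+m$. The strong Markov property therefore gives $P(W_m>v+2m)\le P(W_m>v)P(W_m>m)$. Fix an integer $d$ with $d(r-1)>r$. Iterating, we get
\begin{equation}\label{eq:tailWm}
P(W_m>2dm)\le P(W>m)^d .
\end{equation}

\emph{Step 3: a pathwise bound.} Construct $N$ from $Y$ by dividing the $i$th holding time of $Y$ by $g(n+S_{i-1})$, where $S_0=0$. Before explosion,
\[
N(t)=n+Y\Big(\int_0^tg(N(s))\,ds\Big)\le z(t),\qquad z(t)=n+W+K\int_0^tg(N(s))\,ds .
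\]
As $g$ is non-decreasing, $z'\le Kg(z)$ almost everywhere. Thus $\int_{z(0)}^{z(t)}du/g(u)\le Kt$, and
\begin{equation}\label{eq:path}
N(t)\le\Phi_{Kt}(n+W).
\end{equation}
In particular there is no explosion. If $N$ makes no jump larger than $m$ in $[0,t]$, the same argument applies with $Y_m$ in place of $Y$, and gives \eqref{eq:path} with $W_m$ in place of $W$.

\emph{Step 4: the moment of order $r$.} Let $h=h_0/(2K)$ and fix an integer $R>n$. Put
\[
U=\min\{N(h),R\},\qquad \rho=\min\big\{h,\ \inf\{t:N(t)\ge R\}\big\}.
\]
Then $U\le N(\rho)$, and the process makes at most $U$ jumps in $[0,\rho]$. The event $\{\tau_i\le\rho\}=\{\tau_i\le h,\ n+S_{i-1}<R\}$ is independent of $\xi_i$. So the probability of a jump larger than $m$ in $[0,\rho]$ is at most
\[
\sum_{i\ge1}P(\tau_i\le\rho)\,P(\xi>m)\le E[U]\,P(\xi>m).
\]
When there is no such jump, Step 3 gives $U\le\Phi_{h_0/2}(n+W_m)$. By \eqref{eq:tailWm},
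\begin{equation}\label{eq:tailU}
P\big(U>\Phi_{h_0/2}(n+2dm)\big)\le E[U]\,P(\xi>m)+P(W>m)^d .
\end{equation}

Since $g(y)/y\to\infty$, the integral of $1/g$ over $[m,n+2dm]$ tends to zero. Hence there is $m_0\ge1$ such that $n+2dm\le\Phi_{h_0/2}(m)$ for $m\ge m_0$. For such $m$, the level on the left of \eqref{eq:tailU} is at most $\Phi_{h_0}(m)$. Substituting $v=\Phi_{h_0}(m)$ and using \eqref{eq:tailW}, we find that
\[
P(U>v)\le E[U]\,P\big(\Phi_{h_0}(\xi)>v\big)+C_1^d\,v^{-d(r-1)},\qquad v\ge\Phi_{h_0}(m_0).
\]
Multiply by $rv^{r-1}$ and integrate. As $d(r-1)>r$ and $E[\Phi_{h_0}(\xi)^r]\le C$, this gives
\[
E[U^r]\le C_2+C\,E[U]\le C_2+C\,E[U^r]^{1/r},
\]
where $C_2<\infty$ does not depend on $R$. Because $E[U^r]$ is finite and $r>1$, it is bounded uniformly in $R$. Letting $R\to\infty$ proves M$_r$. The statement on $D_{dN}$ now follows from Theorem~\ref{thm:univ}.
\end{proof}

In two common situations the criterion takes a simpler form.

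\begin{corollary}[one-jump and light-tailed forms]\label{cor:forms}
Make the assumptions of Theorem~\ref{thm:compound}.
\begin{itemize}
\item[(a)] Suppose that, for each small $h$, the function $\Phi_h$ is finite and there is a constant $c_h$ with $\Phi_h(y+z)\le c_h\Phi_h(y)\Phi_h(z)$ for all $y,z\ge1$. Then M$_r$ holds if and only if $E[\Phi_h(\xi)^r]<\infty$ for some $h>0$.
\item[(b)] The condition $\liminf_{m\to\infty}\int_{\log m}^mdu/g(u)>0$ is necessary for M$_r$. It is sufficient if $E[e^{\delta\xi}]<\infty$ for some $\delta>0$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) Necessity is the case $j=1$ of C$_r$. For sufficiency, independence gives $E[\Phi_h(S_j)^r]\le c_h^{r(j-1)}E[\Phi_h(\xi)^r]^j$.

(b) Since $S_j\ge j$, property C$_r$ for $\xi$ implies C$_r$ for jumps of size one. The simple process with rate $g$ then satisfies M$_r$, and Theorem~\ref{thm:simple}(b) gives $\gamma>0$. The sum defining $\gamma$ differs from the integral by $o(1)$, which proves necessity.

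Conversely, take $h>0$ with $2h$ smaller than the lower limit. Then $\Phi_{2h}(y)\le e^y$ for large $y$. Let $\varepsilon=\delta/r$. Superlinearity gives $y\le\Phi_h(\varepsilon y)$ for large $y$, and so $\Phi_h(y)\le\Phi_{2h}(\varepsilon y)\le e^{\varepsilon y}$. Thus $E[\Phi_h(S_j)^r]$ is at most a constant times $E[e^{\delta\xi}]^j$.
\end{proof}

Table~\ref{tab:rates} gives the resulting conditions for several rates; the computations are in \ref{app:examples}. Its fourth row shows that a process can have infinite infinitesimal second moment even though it does not explode and its jump size has moments of all orders. One may take $P(\xi>k)=k^{-\log\log k}$ for large $k$.

The first row shows what is gained over the earlier conditions. There, $\bar Z\ge\xi_1$ and $\bar\Lambda\ge\xi_1$ on the event $\{\tau_1\le\bar h\}$, which is independent of $\xi_1$. So P4 forces $E[\xi^4]<\infty$, and integrability of $\bar Z^2\bar\Lambda$ forces $E[\xi^3]<\infty$.

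\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
\hline\hline
$g(y)$ for large $y$ & $D_{dN}$ is defined and finite if and only if\\
\hline
$y$ & $E[\xi^2]<\infty$\\
$y(\log y)^a$, $0<a<1$ & $E[\xi^2\exp\{\varepsilon(\log\xi)^a\}]<\infty$ for some $\varepsilon>0$\\
$y\log y$ & $E[\xi^{2+\varepsilon}]<\infty$ for some $\varepsilon>0$\\
$y\log y\,\log\log y$ & $E[\exp\{(\log\xi)^{1+\varepsilon}\}]<\infty$ for some $\varepsilon>0$\\
$g(y)/g_*(y)\to\infty$ & never\\
\hline\hline
\end{tabular}
\caption{Exact conditions for finite dispersion of the process with rates \eqref{eq:product}. When finite, the index equals $E[\xi^2]/E[\xi]$.}
\label{tab:rates}
\end{table}

\section{Markov counting systems and multivariate dispersion}\label{sec:systems}

We use the Markov counting systems (MCSs) of \cite{BI} in the more general form of \cite{B13}. There are finitely many compartments and a finite set $\T$ of transition types, each an ordered pair of compartments. In state $\bm x$, a jump $\bm\ell\in\N^{\T}\setminus\{\bm0\}$ occurs at rate $q(\bm x,\bm\ell)$, and $\lambda(\bm x)=\sum_{\bm\ell}q(\bm x,\bm\ell)<\infty$. The jump moves $\ell_\alpha$ individuals along each $\alpha\in\T$, leading to a state that we denote by $\bm x\oplus\bm\ell$.

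Let $\bm X(t)$ be the state and $\bm N(t)$ the sum of the jumps made in $[0,t]$. No jumps are made after an explosion, at which some coordinates of $\bm N$ become infinite. A non-decreasing function on $\N^{\T}$ is extended to such arguments by monotone limits. The jump chain $(\bm X^{(j)},\bm N^{(j)})$ records the values after $j$ jumps, and stays constant once it reaches a state with $\lambda=0$.

\begin{theorem}[exact condition for the infinitesimal moments of an MCS]\label{thm:system}
Consider a time homogeneous, stable and conservative MCS started at $\bm x$. Let $f:\N^{\T}\to[0,\infty)$ be non-decreasing in each coordinate, with $f(\bm0)=0$. The following are equivalent.
\begin{itemize}
\item[(i)] $\displaystyle\lim_{h\downarrow0}h^{-1}E_{\bm x}[f(\bm N(h))]=\sum_{\bm\ell}f(\bm\ell)\,q(\bm x,\bm\ell)<\infty$.
\item[(ii)] $E_{\bm x}[f(\bm N(\bar h))]<\infty$ for some $\bar h>0$.
\item[(iii)] For some $h>0$, with $B_h$ as in \eqref{eq:B},
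\[
\sum_{j\ge1}E_{\bm x}\Big[\big\{f(\bm N^{(j)})-f(\bm N^{(j-1)})\big\}\,B_h\big(\lambda(\bm X^{(0)}),\dots,\lambda(\bm X^{(j-1)})\big)\Big]<\infty .
\]
\end{itemize}
When they fail, the limit in (i) is $+\infty$.
\end{theorem}

\begin{proof}
If (ii) fails, the quotient in (i) is infinite for every $h$. This proves the last claim and shows that (i) implies (ii).

Assume (ii). Conditioning on the time and the value of the first jump gives
\begin{equation}\label{eq:first}
E_{\bm x}[f(\bm N(h))]=\int_0^he^{-\lambda(\bm x)(h-s)}G(s)\,ds,\qquad
G(s)=\sum_{\bm\ell}q(\bm x,\bm\ell)\,E_{\bm x\oplus\bm\ell}\big[f(\bm\ell+\bm N(s))\big].
\end{equation}
The function $G$ is non-decreasing, so (ii) forces $G(\bar h/2)<\infty$. Every state has a finite rate. Hence, from any initial state, $\bm N(s)=\bm0$ for all small $s$ almost surely, and $f(\bm\ell+\bm N(s))\downarrow f(\bm\ell)$ as $s\downarrow0$. We apply dominated convergence to the sum and the expectation together, with dominating function $f(\bm\ell+\bm N(\bar h/2))$. It gives
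\[
G(s)\downarrow G(0)=\sum_{\bm\ell}f(\bm\ell)\,q(\bm x,\bm\ell)<\infty .
\]
By \eqref{eq:first}, the quotient in (i) lies between $e^{-\lambda(\bm x)h}G(0)$ and $G(h)$. This proves (i).

Finally, whether or not the system explodes,
\[
f(\bm N(h))=\sum_{j\ge1}\big\{f(\bm N^{(j)})-f(\bm N^{(j-1)})\big\}\,\mathbb I\{\tau_j\le h\}.
\]
Condition on the jump chain. If it is absorbed before its $j$th jump, the $j$th term vanishes both here and in (iii). If not, $\tau_j$ is a sum of independent exponential variables with rates $\lambda(\bm X^{(0)}),\dots,\lambda(\bm X^{(j-1)})$. By Lemma~\ref{lem:tilt}, the series in (iii) therefore lies between $E_{\bm x}[f(\bm N(h))]$ and $8E_{\bm x}[f(\bm N(10h))]$. So (ii) and (iii) are equivalent.
\end{proof}

For $\alpha\in\T$, define $\mu^\alpha(\bm x)$, $\sigma^{2,\alpha}(\bm x)$, $D^\alpha(\bm x)$ and M$_r$ as in Section~\ref{sec:simple}, with the marginal count $N_\alpha(h)$ in place of $\Delta N(h)$. The marginal rates are $q_\alpha(\bm x,k)=\sum_{\bm\ell:\ell_\alpha=k}q(\bm x,\bm\ell)$, for $k\ge1$. We call the marginal \emph{simple at} $\bm x$ if these vanish for $k\ge2$, and \emph{compound at} $\bm x$ otherwise.

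\begin{corollary}[characterization of infinitesimal dispersion]\label{cor:disp}
Consider a time homogeneous, stable and conservative MCS, a state $\bm x$, and a type $\alpha$ with $\sum_{k\ge1}q_\alpha(\bm x,k)>0$.
\begin{itemize}
\item[(a)] If M$_1$ holds, then $\mu^\alpha(\bm x)=\sum_kk\,q_\alpha(\bm x,k)<\infty$. Otherwise $\mu^\alpha(\bm x)=\infty$.
\item[(b)] If M$_2$ holds, then $\sigma^{2,\alpha}(\bm x)=\sum_kk^2q_\alpha(\bm x,k)<\infty$. If M$_1$ holds and M$_2$ fails, then $\sigma^{2,\alpha}(\bm x)=\infty$.
\item[(c)] $D^\alpha(\bm x)=1$ if and only if M$_2$ holds and the marginal is simple at $\bm x$. Likewise, $1<D^\alpha(\bm x)<\infty$ if and only if M$_2$ holds and the marginal is compound at $\bm x$.
\item[(d)] Suppose that M$_1$ holds for the types $\alpha$ and $\beta$. If $E_{\bm x}[N_\alpha(\bar h)N_\beta(\bar h)]<\infty$ for some $\bar h>0$, then
\[
\lim_{h\downarrow0}h^{-1}\mathrm{Cov}_{\bm x}[N_\alpha(h),N_\beta(h)]=\sum_{\bm\ell}\ell_\alpha\ell_\beta\,q(\bm x,\bm\ell)<\infty .
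\]
Otherwise the limit is $+\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:system} with $f(\bm\ell)$ equal to $\ell_\alpha$, $\ell_\alpha^2$ and $\ell_\alpha\ell_\beta$. Under M$_1$, a product of two means is $O(h^2)$ and does not affect the limits. This gives (a), (b) and (d). Part (c) follows because, under M$_2$, we have $\sigma^{2,\alpha}(\bm x)-\mu^\alpha(\bm x)=\sum_kk(k-1)q_\alpha(\bm x,k)$.
\end{proof}

The explicit criterion of Section~\ref{sec:compound} passes to systems by comparison. Fix a non-empty set of types $\mathcal A\subseteq\T$, and write
\[
|\bm\ell|=\sum_{\alpha\in\mathcal A}\ell_\alpha,\qquad Q(\bm y,k)=\sum_{\bm\ell:|\bm\ell|\ge k}q(\bm y,\bm\ell).
\]
Call a pair $(\bm y,i)$ \emph{accessible} if, from the initial state $\bm x$, the process $(\bm X(t),1+|\bm N(t)|)$ visits it with positive probability.

\begin{corollary}[rate criterion for systems]\label{cor:compare}
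Consider a time homogeneous, stable and conservative MCS started at $\bm x$. Let $r>1$, let $\xi$ be as in Section~\ref{sec:compound}, and let $g$ be either as in Theorem~\ref{thm:compound} or linear, $g(y)=cy$ with $c>0$.
\begin{itemize}
\item[(a)] Suppose that $Q(\bm y,k)\le g(i)P(\xi\ge k)$ for all accessible $(\bm y,i)$ and all $k\ge1$. If C$_r$ holds, then M$_r$ holds for every type in $\mathcal A$.
\item[(b)] Suppose that the system does not explode, and that $Q(\bm y,k)\ge g(i)P(\xi\ge k)$ for all accessible $(\bm y,i)$ and all $k\ge1$. If C$_r$ fails, then M$_r$ fails for some type in $\mathcal A$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $\tilde N$ have the rates \eqref{eq:product} and start at $1$. We drive both processes by one Poisson point process of unit intensity on $(0,\infty)^2$. At a point $(t,v)$, the process $\tilde N$ increases by the number of $k\ge1$ with $v\le g(\tilde N(t-))P(\xi\ge k)$. At the same point, $|\bm N|$ increases by the number of $k\ge1$ with $v\le Q(\bm X(t-),k)$. If this number is positive, the jump $\bm\ell$ is drawn among those with that value of $|\bm\ell|$, with probabilities proportional to their rates. Jumps with $|\bm\ell|=0$ are driven by independent clocks. Both processes then have the required laws.

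In case (a), suppose that $1+|\bm N|\le\tilde N$ just before a point. As $g$ is non-decreasing, the point increases $\tilde N$ at least as much as $|\bm N|$. By induction over the jumps of the system, $1+|\bm N(t)|\le\tilde N(t)$ for all $t$. In case (b), the same induction gives the reverse inequality, and it covers all $t$ because the system does not explode.

Now apply to $\tilde N$ either Theorem~\ref{thm:compound} or its classical linear counterpart. Since $\mathcal A$ is finite, $E_{\bm x}[|\bm N(h)|^r]$ is finite for some $h>0$ exactly when M$_r$ holds for every type in $\mathcal A$.
\end{proof}

Multiplying $g$ by a constant only rescales $h$ in C$_r$. So for a non-explosive system whose tail rates $Q(\bm y,k)$ lie between two positive multiples of $g(i)P(\xi\ge k)$, property C$_2$ is necessary and sufficient for all the marginals in $\mathcal A$ to have finite infinitesimal mean and variance.

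\subsection{Time-dependent rates}

Suppose now that the rates $q(t,\bm x,\bm\ell)$ are measurable in $t$, and that their sum $\lambda(t,\bm x)$ is locally integrable in $t$ for each $\bm x$. The system is again built jump by jump; see \cite{FMS} for the general theory. From state $\bm x$ at time $t$, the first jump falls in $ds$ and equals $\bm\ell$ with probability $\exp\{-\int_t^s\lambda(u,\bm x)\,du\}\,q(s,\bm x,\bm\ell)\,ds$. Fix $\bm x$ and a function $f$ as in Theorem~\ref{thm:system}, and write
\[
F(a,b)=E_{a,\bm x}\big[f(\bm N(b)-\bm N(a))\big],
\]
where the subscript gives the initial time and state.

\begin{theorem}[infinitesimal moments at almost every time]\label{thm:time}
Under these assumptions, the following holds for Lebesgue-almost every $t$. If $F(t,t+\bar h)<\infty$ for some $\bar h>0$, then
\[
\lim_{h\downarrow0}h^{-1}F(t,t+h)=\sum_{\bm\ell}f(\bm\ell)\,q(t,\bm x,\bm\ell)<\infty .
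\]
Otherwise the limit is $+\infty$. Hence Corollary~\ref{cor:disp} holds at almost every time.
\end{theorem}

\begin{proof}
Only the case of a finite expectation needs proof. Let $O$ be the union of the intervals $(a,b)$ with rational endpoints and $F(a,b)<\infty$. The system remains at $\bm x$ throughout any bounded interval with positive probability, so finiteness of $F$ passes to subintervals. Thus $F(t,t+\bar h)<\infty$ implies $(t,t+\bar h)\subseteq O$. For distinct such $t$ outside $O$, these intervals are disjoint, so only countably many such $t$ lie outside $O$. It is therefore enough to treat one interval $(a,b)$ with $F(a,b)<\infty$.

For $\delta\ge0$ and $s\in(a,b)$, put
\[
G_\delta(s)=\sum_{\bm\ell}q(s,\bm x,\bm\ell)\,E_{s,\bm x\oplus\bm\ell}\Big[f\big(\bm\ell+\bm N(\min\{s+\delta,b\})-\bm N(s)\big)\Big].
\]
Conditioning on the first jump gives $F(a,b)=\int_a^b\exp\{-\int_a^s\lambda(u,\bm x)\,du\}\,G_{b-a}(s)\,ds$. So $G_{b-a}$ is integrable, and it dominates every $G_\delta$. Wherever $G_{b-a}(s)$ is finite, dominated convergence gives $G_\delta(s)\downarrow G_0(s)=\sum_{\bm\ell}f(\bm\ell)q(s,\bm x,\bm\ell)$ as $\delta\downarrow0$. For $h\le\min\{\delta,b-t\}$, the same conditioning yields
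\[
e^{-\int_t^{t+h}\lambda(u,\bm x)\,du}\int_t^{t+h}G_0(s)\,ds\le F(t,t+h)\le\int_t^{t+h}G_\delta(s)\,ds .
\]
Almost every $t\in(a,b)$ satisfies $G_{b-a}(t)<\infty$ and is a Lebesgue point of $G_0$ and of every $G_{1/m}$, $m\ge1$. At such a $t$, take $\delta=1/m$, divide by $h$, let $h\downarrow0$, and then let $m\to\infty$.
\end{proof}

The exceptional times cannot be removed by assuming smooth rates. The following example is constructed in \ref{app:examples}.

\begin{proposition}[failure at a fixed time]\label{pro:time}
There is a simple MCP with $N(0)=0$, whose rate $\lambda(t,n)$ is bounded and infinitely differentiable in $t$ for each $n$, such that $E[N(1)^2]<\infty$ and $\limsup_{h\downarrow0}h^{-1}E[N(h)^2]=\infty$.
\end{proposition}

\section{Discussion}\label{sec:disc}

In a time homogeneous, stable and conservative system, a finite dispersion index depends only on the jumps available from the current state. The rest of the state space decides whether the index is finite, but has no influence on its value. The modeling conclusion of \cite{BI} thus needs no further hypothesis: a finite index above one can only come from simultaneous events.

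Finiteness itself does need checking when populations are unbounded. Non-explosion does not ensure it, even if the jump size has moments of all orders. With superlinear feedback, the quantity to examine is the size of a jump after it has been carried along the deterministic flow for a short time, as in Table~\ref{tab:rates}.

The explicit criteria are less general than Theorem~\ref{thm:system}. The proof of Theorem~\ref{thm:compound} uses $r>1$ in Steps 2 and 4, and we make no claim that C$_1$ characterizes a finite infinitesimal mean. For compound or multivariate systems outside the comparison of Corollary~\ref{cor:compare}, our only exact criterion in terms of the rates is the series in Theorem~\ref{thm:system}(iii), which involves an expectation over the jump chain.

\appendix

\section{Proofs for the examples}\label{app:examples}

Throughout this appendix, $\{\Pi(t)\}$ is a Poisson process of unit rate.

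\begin{proof}[\textbf{Proof of Proposition~\ref{pro:osc}} (oscillating rates)]
Fix $h>0$. The holding times in the fast states are independent exponential variables with summable means, so their total is at most $h/2$ with positive probability. To pass $n_j$, the process must also complete $j$ holding times of unit rate. These take total time at most $t$ with probability $P(\Pi(t)\ge j)$. Hence, for some $c_h>0$,
\[
c_h\frac{(h/2)^j}{j!}\le P_0\big(N(h)>n_j\big)\le\frac{h^j}{j!},\qquad j\ge1 .
\]
In case (a), the upper bound gives M$_2$. On $\{N(h)>n_j\}$ the process has visited the state $2j-1$. With $\bar h=h$, the lower bound therefore gives $E_0[\bar\Lambda]\ge c_he^{(2j-1)^2}(h/2)^j/j!$, which tends to infinity with $j$.

In case (b), $E_0[N(h)]\le\sum_jn_{j+1}h^j/j!<\infty$. On the other hand, $E_0[N(h)^2]\ge c_hn_j^2(h/2)^j/j!$, which tends to infinity with $j$. Both claims now follow from Corollary~\ref{cor:disp}.
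\end{proof}

\begin{proof}[\textbf{Verification of Table~\ref{tab:rates}}]
The first row follows from Theorem~\ref{thm:univ} and the linear case of Corollary~\ref{cor:compare}. The last row follows from Corollary~\ref{cor:forms}(b), since $\int_{\log m}^mdu/g_*(u)=1$ for $m\ge e$.

In the three remaining rows, solving $y'=g(y)$ gives $\log\Phi_h(y)=H(\log y)$ for large $y$, where $H(v)$ is, respectively,
\[
\big(v^{1-a}+(1-a)h\big)^{1/(1-a)}=v+(h+o(1))v^a,\qquad e^hv,\qquad v^{e^h}.
\]
In each case $H''\le H'$ for large $v$, so $\log\Phi_h$ is eventually concave. It thus differs by a bounded function from the restriction of a concave function on $[0,\infty)$, and is subadditive up to an additive constant. Corollary~\ref{cor:forms}(a) applies. By the formulas for $H$, finiteness of $E[\Phi_h(\xi)^2]$ for some $h>0$ is equivalent to the tabulated condition.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pro:time}} (failure at a fixed time)]
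Let $h_j=2^{-j}$ and $n_1=3$. Define recursively
\[
p_j=P\big(\Pi(h_j)\ge n_j\big),\qquad n_{j+1}=\big\lceil(jh_j/p_j)^{1/2}\big\rceil .
\]
Since $p_j\le h_j^{n_j}/n_j!$, we have $jh_j/p_j\ge2^{n_j-1}n_j!>n_j^2$. So $n_{j+1}>n_j$, and $jh_j\le n_{j+1}^2p_j\le4jh_j$.

Set $\lambda(t,n)=1$ for $n<3$, and $\lambda(t,n)=1+b_j(t)$ for $n_j\le n<n_{j+1}$. To define $b_j$, choose $s_j\in(h_{j+1},h_j)$ with $P(\Pi(s_j)\ge n_j)\ge3p_j/4$. Let $b_j\ge0$ be smooth and supported in $(s_j,h_j)$. Take it so large that, from any state in $[n_j,n_{j+1})$ at time $s_j$, the process reaches $n_{j+1}$ by time $h_j$ with probability at least $2/3$.

Realize $N$ as $\Pi$ plus the extra jumps due to the functions $b_j$. Then $N\ge\Pi$, so $P(N(h_j)\ge n_{j+1})\ge p_j/2$. It follows that $h_j^{-1}E[N(h_j)^2]\ge j/2$.

After an extra jump due to $b_j$, the state exceeds $n_j$. The functions $b_i$ that act later have $i<j$ and affect only states below $n_j$. So on each path at most one $b_j$ produces extra jumps. It produces at most $n_{j+1}$ of them, and only if $\Pi(h_j)\ge n_j$. Therefore
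\[
E\big[(N(1)-\Pi(1))^2\big]\le\sum_jn_{j+1}^2p_j\le4\sum_jj2^{-j}<\infty .\qedhere
\]
\end{proof}

\section{A lemma required for Theorems~\ref{thm:simple} and~\ref{thm:system}}\label{app:lemma}

The following estimate is an instance of Cram\'er's exponential tilting. We include the proof because we need constants that do not depend on the rates.

\begin{lemma}[lower tail of a sum of holding times]\label{lem:tilt}
Let $T$ be a sum of independent exponential variables with rates $\lambda_1,\dots,\lambda_j>0$. For every $h>0$,
\[
P(T\le h)\le B_h(\lambda_1,\dots,\lambda_j)\le8\,P(T\le10h).
\]
\end{lemma}

\begin{proof}
The first inequality is Markov's inequality for $e^{-\theta T}$. If $E[T]\le2h$, the second holds because $B_h\le1$ and $P(T\le10h)\ge4/5$.

Otherwise, choose $\theta>0$ with $\sum_i1/(\lambda_i+\theta)=2h$. Let $\tilde P$ have density $e^{-\theta T}/E[e^{-\theta T}]$ with respect to $P$. Under $\tilde P$ the summands are independent exponential variables with rates $\lambda_i+\theta$, so $T$ has mean $2h$ and variance at most $4h^2$. Cantelli's inequality gives $\tilde P(T\le h)\le4/5$ and $\tilde P(T>10h)\le1/17$. Hence $\tilde P(h<T\le10h)\ge12/85>1/8$, and
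\[
P(T\le10h)\ge E[e^{-\theta T}]\,e^{\theta h}\,\tilde P(h<T\le10h)\ge\tfrac18B_h(\lambda_1,\dots,\lambda_j).\qedhere
\]
\end{proof}

\end{document}
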